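# Limits of Critical Points of the Sliced-Wasserstein Distance: Characterization and Stable Collapse onto Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of critical points of the Sliced-Wasserstein (SW) objective as the number of particles grows. Vauthier, Korba and Mérigot proved that such a limit is critical if the target is compactly supported and neither the target nor the limit has atoms. We remove all three assumptions, and we characterize the limits of asymptotically critical point clouds. We then turn to local minimizers, whose limits are known to give no mass to curves. We show that this does not extend to surfaces. In every dimension $d\ge3$, there are smooth compactly supported targets for which local minimizers converge to a measure with all but an arbitrarily small part of its mass on a two-dimensional Lipschitz surface. Gradient descent is trapped near this measure from an open set of initializations.

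## 1 Introduction

A common way to approximate a probability measure $\rho$ on $\mathbb R^d$ is to move $N$ particles by gradient descent on a discrepancy between their empirical measure and $\rho$. The Sliced-Wasserstein distance (Rabin et al., 2012) is a convenient discrepancy, since it reduces to sorting. The resulting objective is not convex in the particle positions, so one needs to understand its critical points and their limits as $N\to\infty$.

Vauthier et al. (2025) began this study. Their Theorem 4.5 states that, for an atomless compactly supported target, an atomless weak limit of barycentric Lagrangian critical points is again such a point. They also found lower-dimensional critical points and asked whether an optimization algorithm can reach them. In the plane, they showed that measures containing a segment are unstable (Proposition 5.2), and they left higher dimensions open.

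Two recent papers are closest to ours. Vauthier (2026, Proposition 5.14 and Corollary 5.15) treats targets whose projections have uniformly bounded densities, in any dimension. He proves that limits of local minimizers have finite $1$-Riesz energy and give no mass to sets of finite $\mathcal H^1$ measure. Choi and Seo (2027) construct a stable critical point different from the target, in the plane and with a smooth density. To our knowledge, it was unknown whether a stable limit can be singular when the target is smooth.

**Contributions and outline.** Section 2 fixes notation. In Section 3 we prove the limit theorem for every target with a finite second moment, with no assumption on the limit, and we add a converse. In Section 4 we show that stable limits can concentrate on surfaces in every dimension $d\ge3$. Thus one is the largest integer dimension for which non-concentration holds. Our construction builds on the method of Choi and Seo, as explained in Section 4.2. Proofs are in the appendices.

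## 2 Background

**Measures and 1D transport.** Throughout, $d\ge2$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $d\theta$ is the uniform probability measure on $\mathbb S^{d-1}$, or on a great sphere when indicated. We write $\nu_\theta$ for the image of $\nu$ under $x\mapsto\theta\cdot x$, and also for its density. Its distribution and quantile functions are $F_{\nu_\theta}$ and $Q_{\nu_\theta}$. Fourier transforms are $\hat f(\xi)=\int f(x)e^{i\xi\cdot x}dx$.

**The SW objective.** Given $\rho\in\mathcal P_2(\mathbb R^d)$, set
$$\mathcal F(\mu)=\tfrac12\mathrm{SW}_2^2(\mu,\rho)=\tfrac12\iint_0^1|Q_{\mu_\theta}-Q_{\rho_\theta}|^2\,dp\,d\theta .$$
For $X\in(\mathbb R^d)^N$, let $\mu_X=\frac1N\sum_i\delta_{X_i}$ and $E_N(X)=\mathcal F(\mu_X)$. The set of clouds with two equal points is $\Delta_N$.

**Critical points.** Let $\gamma^\mu_\theta$ be the optimal plan from $\mu_\theta$ to $\rho_\theta$, and let $\bar\gamma^\mu_\theta(s)$ be the conditional mean of its second coordinate. Define
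$$v_\mu(x)=\frac xd-\int\bar\gamma^\mu_\theta(\theta\cdot x)\,\theta\,d\theta,\qquad \|v_\mu\|=\|v_\mu\|_{L^2(\mu)}.$$
Following Vauthier et al. (2025), $\mu$ is *barycentric (Lagrangian) critical* if $\|v_\mu\|=0$. It is *Lagrangian critical* if $t\mapsto\mathcal F((\mathrm{Id}+t\xi)_\#\mu)$ has zero right derivative at $0$ for every $\xi\in L^2(\mu,\mathbb R^d)$.

We use two known facts. First, $E_N$ is $C^1$ off $\Delta_N$, where $N\nabla_{X_i}E_N(X)=v_{\mu_X}(X_i)$. For $X\notin\Delta_N$ and $0<t<Nd$, the cloud $Y=X-t\nabla E_N(X)$ satisfies
$$Y\notin\Delta_N,\qquad E_N(Y)\le E_N(X)-\tfrac t2\|\nabla E_N(X)\|^2\tag{1}$$
(Vauthier et al., 2025, Proposition B.9). Second, for any coupling $(Z,Z')$ of $\nu,\nu'\in\mathcal P_2(\mathbb R^d)$,
$$\mathcal F(\nu')\le\mathcal F(\nu)+\mathbb E[v_\nu(Z)\cdot(Z'-Z)]+\tfrac1{2d}\mathbb E|Z'-Z|^2\tag{2}$$
(Choi and Seo, 2027, equation (6), extending Vauthier et al., 2025, Proposition 4.7).

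## 3 Characterization of limits of critical points

Call a sequence $X^N\notin\Delta_N$, with $N\to\infty$, *asymptotically critical* if $N\|\nabla E_N(X^N)\|^2\to0$, that is, if $\|v_{\mu_{X^N}}\|\to0$. By (1), running gradient descent long enough for each $N$ produces such a sequence.

**Theorem 3.1 (Limits of critical points).** *Let $\rho\in\mathcal P_2(\mathbb R^d)$ be arbitrary.*

*(a) Every sequence in $\mathcal P_2(\mathbb R^d)$ with $\|v_{\mu_N}\|\to0$ is relatively compact for $\mathrm W_2$, and all its limit points are barycentric critical.*

*(b) A probability measure $\mu$ is a weak limit of asymptotically critical clouds if and only if it is barycentric critical and $\gamma^\mu_\theta$ is induced by a map for almost every $\theta$. In that case $\mathcal F(\nu)=\mathcal F(\mu)+o(\mathrm W_2(\nu,\mu))$, so $\mu$ is also Lagrangian critical.*

*(c) If $\rho$ has no atoms, the limits in (b) are exactly the atomless barycentric critical points.*

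The proof is in Appendix B.1. Part (a) contains Theorem 4.5 of Vauthier et al. (2025). By (c), their assumption that the limit is atomless holds automatically for particle critical points. The map condition in (b) is needed: the Dirac mass at the mean of $\rho$ is always barycentric critical, but it satisfies that condition only if it equals $\rho$. For atomless $\mu$, the equivalence of the two notions of criticality is due to Vauthier et al. (2025, Corollary 4.8) and, in general, to Choi and Seo (2027, Proposition 12).

## 4 Lower-dimensional limits: existence and stability

### 4.1 Stable critical points that concentrate on a surface

By a *Lipschitz surface* we mean the graph of a Lipschitz map from a disc in a two-dimensional subspace $H$ to $H^\perp$. It has finite $\mathcal H^2$ measure.

**Theorem 4.1 (Stable collapse).** *Let $d\ge3$ and $\alpha\in(0,1)$. There are a probability density $\rho\in C_c^\infty(\mathbb R^d)$, positive exactly on an open ball, a compactly supported probability measure $\mu$, and a Lipschitz surface $\Gamma$ such that:*

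*(a) $\mu(\Gamma)>1-\alpha$.*

*(b) $\mu$ is an atomless Lagrangian critical point and a strict local minimizer of $\mathcal F$ for the distance $\mathrm W_\infty$.*

*(c) For every large $N$, there is a compact neighborhood $\Sigma_N$ of a local minimizer of $E_N$ with the following properties. Gradient descent with step size in $(0,Nd)$, started in $\Sigma_N\setminus\Delta_N$, stays in $\Sigma_N$. For every choice of $X^N\in\Sigma_N$, the measures $\mu_{X^N}$ converge weakly to $\mu$.*

The proof is in Appendix B.5. Smooth compactly supported densities have uniformly bounded projections, so combining the theorem with the result of Vauthier (2026) gives the following dichotomy.

**Corollary 4.2.** *Let $1\le k<d$ be integers. The statement "for every smooth compactly supported target, weak limits of local minimizers of $E_N$ vanish on all sets of finite $\mathcal H^k$ measure" holds if and only if $k=1$.*

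### 4.2 Technical tools for Theorem 4.1

We first build a model in which source and target share a planar part, and the potential driving the particles is strictly convex transversally to the plane.

**Proposition 4.3 (Model pair).** *Let $d\ge3$ and $\alpha\in(0,1)$. There exist*

- *a two-dimensional subspace $H$ and a closed set $K$ with bounded nonempty complement,*
- *concentric open balls $A'\Subset A$ centered on $H$, with $\bar A$ and $-\bar A$ disjoint subsets of $K$,*
- *probability measures $\mu^\circ,\rho^\circ$, and a smooth function $\varphi$ on $\mathbb S^{d-1}\times\mathbb R$, bounded with all its derivatives,*

*such that, with $T_\theta(s)=s-\partial_s\varphi(\theta,s)$ and $V^\circ(x)=\int\varphi(\theta,\theta\cdot x)d\theta$, the following hold.*

*(i) $\mu^\circ=\mu^{\rm f}+f\,dx$ and $\rho^\circ=\mu^{\rm f}+g\,dx$. The measure $\mu^{\rm f}$ has mass greater than $1-\alpha$ and a smooth density on $H$, compactly supported in $A'\cup(-A')$. The functions $f\ge0$ and $g>0$ are continuous. For large $|x|$, $f=c\langle x\rangle^{-d-1}$ with $c>0$, and $g-f=O(|x|^{-d-2})$.*

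*(ii) $T_\theta'\ge\frac12$, and $(T_\theta)_\#\mu^\circ_\theta=\rho^\circ_\theta$ for $\theta\notin H^\perp$.*

*(iii) $\operatorname{spt}\mu^\circ\subset K$. The function $V^\circ$ is nonnegative on $K$, zero on $\operatorname{spt}\mu^\circ$ and positive on $\partial K$. On $\pm A$ it equals $\beta\operatorname{dist}(\cdot,H)^2$, for some $\beta>0$.*

The proof is in Appendix B.2. It uses several ideas of Choi and Seo (2027): prescribing the potential in a hole of the source, recovering the target from its slices, obtaining positivity from distant bumps and a thin cross, and absorbing errors in a heavy tail. We extend the cross to $\mathbb R^d$. We then use its far field to open further holes, which can hold a singular measure of almost full mass.

The model target is singular and heavy-tailed, so we regularize it. Let $\chi$ be smooth, radial and radially nonincreasing, equal to $1$ on $B(0,1)$ and positive exactly on $B(0,2)$. Let $\rho^n$ be the normalization of $(\chi(\cdot/n)\rho^\circ)*\chi(n\,\cdot)$. Let $\mu^n$ minimize $\mathrm{SW}_2^2(\cdot,\rho^n)$ over $\mathcal P_2(K)$, and let $V^n$ be its potential, as defined in Appendix A.2.

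**Proposition 4.4.** *As $n\to\infty$, $\mu^n\to\mu^\circ$ weakly and $V^n\to V^\circ-V^\circ(0)$ locally uniformly.*

**Proposition 4.5.** *For large $n$, $\operatorname{spt}\mu^n\cap(A'\cup(-A'))$ lies on a Lipschitz surface.*

These are proved in Appendices B.3 and B.4. The second says that smoothing the target does not smooth the minimizer. Informally, $D^2V^n$ is $I/d$ minus a Riesz-type potential of $\mu^n$, and it is nonnegative on the support. Since $D^2V^\circ$ vanishes along $H$, there is no room for extra concentration of $\mu^n$ at small scales. The transversal convexity of $V^\circ$ therefore passes to $V^n$. The argument uses that every linear hyperplane contains a line of $H$, which fails if $H$ is itself a line.

## 5 Conclusion

We have characterized the limits of asymptotically critical clouds for every target, and shown that stability does not prevent collapse onto surfaces. Our examples have limitations. The target depends on $\alpha$ and is itself thin near the surface, and we do not claim that typical initializations fall in $\Sigma_N$. We do not know whether $\mu(\Gamma)=1$ is possible. Dimensions strictly between one and two also remain open, as does absolute continuity of stable limits in the plane.

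## References

- D. Balagué, J. A. Carrillo, T. Laurent and G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209, 2013.
- N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation.* PhD thesis, Université Paris-Sud, 2013.
- B. Choi and G. Seo. Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910, 2027.
- J. Rabin, G. Peyré, J. Delon and M. Bernot. Wasserstein barycenter and its application to texture mixing. *Scale Space and Variational Methods in Computer Vision*, 2012.
- C. Vauthier. Gradient descent convergence and second-order analysis of the Sliced-Wasserstein distance. arXiv:2612.14031, 2026.
- C. Vauthier, A. Korba and Q. Mérigot. Towards understanding gradient dynamics of the Sliced-Wasserstein distance via critical point analysis. *ICML*, 2025. arXiv:2502.06525.

## A Some useful results

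### A.1 Lifting one-dimensional plans

A *lift* of $\gamma^\mu_\theta$ is a probability measure on $\mathbb R^d\times\mathbb R$ with first marginal $\mu$, whose image under $(x,t)\mapsto(\theta\cdot x,t)$ is $\gamma^\mu_\theta$. Drawing $t$ from $\gamma^\mu_\theta(\cdot\,|\,\theta\cdot x)$ gives a lift $\pi^\mu_\theta$.

**Lemma A.1.** *Let $\mu\in\mathcal P_2(\mathbb R^d)$. For almost every $\theta$, each atom of $\mu_\theta$ comes from a single atom of $\mu$, and the lift is unique. For these $\theta$, $\mathrm W_2(\mu_N,\mu)\to0$ implies $\pi^{\mu_N}_\theta\to\pi^\mu_\theta$ weakly.*

*Proof.* By Fubini, $(\mu\otimes\mu)\{x\ne y,\ \theta\cdot x=\theta\cdot y\}=0$ for almost every $\theta$. The restriction of $\mu$ to a hyperplane orthogonal to such a $\theta$ is zero or a single atom. Hence $\theta\cdot x$ determines $x$ above the atoms of $\mu_\theta$. Elsewhere it determines $t$, because the plan is monotone. This gives uniqueness. The lifts $\pi^{\mu_N}_\theta$ are tight, and their limit points are lifts of $\gamma_\theta^\mu$ by stability of optimal plans. ∎

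### A.2 Potentials and constrained minimizers

Suppose that $\rho$ has a continuous density, positive exactly on an open ball. Then $Q_{\rho_\theta}$ is continuous and strictly increasing on $[0,1]$, $C^1$ on $(0,1)$, and bounded uniformly in $\theta$. The *potential* of $\nu$ is
$$V_\nu(x)=\frac{|x|^2}{2d}-\int\psi_\theta(\theta\cdot x)\,d\theta,\qquad\psi_\theta(s)=\int_0^sQ_{\rho_\theta}(F_{\nu_\theta}(t))\,dt .$$

**Lemma A.2.** *(a) For $\nu,\nu'\in\mathcal P_2(\mathbb R^d)$, we have $\mathcal F(\nu')\ge\mathcal F(\nu)+\int V_\nu\,d(\nu'-\nu)$, with equality only if $\nu'=\nu$.*

*(b) If $\nu_j\to\nu$ weakly, then $V_{\nu_j}\to V_\nu$ locally uniformly.*

*(c) For closed $K\ne\emptyset$, $\mathcal F$ has a unique minimizer $\mu$ on $\mathcal P_2(K)$. Minimizing sequences converge weakly to it, and $\operatorname{spt}\mu$ lies in the compact set $\operatorname{argmin}_KV_\mu$.*

*Proof.* (a) This comparison appears in Choi and Seo (2027, equation (9)), following Bonnotte (2013). The difference of the two sides is
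$$\iint_0^1\int_{Q_{\nu_\theta}(p)}^{Q_{\nu'_\theta}(p)}\big[Q_{\rho_\theta}(F_{\nu_\theta}(t))-Q_{\rho_\theta}(p)\big]\,dt\,dp\,d\theta .$$
The inner integral is nonnegative, and positive if $Q_{\nu'_\theta}(p)<Q_{\nu_\theta}(p)$. Equality thus forces $Q_{\nu'_\theta}\ge Q_{\nu_\theta}$ almost everywhere. Changing $\theta$ to $-\theta$ gives the reverse inequality, so $\nu'=\nu$.

(b) The functions $\psi_\theta$ are uniformly Lipschitz and converge pointwise by dominated convergence.

(c) $\mathcal F$ is weakly lower semicontinuous and its sublevel sets have bounded second moments, so a minimizer $\mu$ exists. For $y\in K$, apply (a) with $\nu=(1-t)\mu+t\delta_y$ and $\nu'=\mu$. This gives $\int V_\nu\,d\mu\le V_\nu(y)$. Letting $t\to0$ yields $\int V_\mu\,d\mu\le\min_KV_\mu$, which is the support property. Compactness holds because $V_\mu$ is coercive. Uniqueness now follows from (a), and convergence of minimizing sequences from tightness. ∎

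### A.3 Recovering a function from its projections

Let $\ell=2d+5$. Let $\mathcal Q$ be the space of $C^\ell$ functions $q(\theta,s)$ that are even in each variable and satisfy $\int q\,ds=0$ and
$$\|q\|_{\mathcal Q}=\max_{|a|\le\ell}\sup\,\langle s\rangle^\ell|\partial^a_{\theta,s}q|<\infty .$$
With $\kappa=|\mathbb S^{d-1}|/(2(2\pi)^d)$ and $\hat q$ the Fourier transform in $s$, set
$$\mathcal Iq(x)=\kappa\iint_{\mathbb R}|\lambda|^{d-1}\hat q(\theta,\lambda)e^{-i\lambda\theta\cdot x}\,d\lambda\,d\theta .\tag{3}$$
Part (a) below is a variant of Choi and Seo (2027, Lemma 8).

**Lemma A.3.** *Let $q\in\mathcal Q$.*

*(a) $\mathcal Iq$ is continuous and even, its projections are $q(\theta,\cdot)$, and $|\mathcal Iq(x)|\le C\|q\|_{\mathcal Q}\langle x\rangle^{-d-2}$.*

*(b) Suppose that $c(\theta)=\int s^2q\,ds$ is not a quadratic form in $\theta$. Then there are a closed ball $D\not\ni0$ and $c_0>0$ such that $\mathcal Iq\ge c_0L^{-d-2}$ on $LD$ for all large $L$.*

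*Proof.* (a) Normalize $\|q\|_{\mathcal Q}=1$. The function $\mathcal Iq$ is the inverse Fourier transform of $S(\lambda\theta)=\hat q(\theta,\lambda)=\int(\cos\lambda s-1)q\,ds$. Let $|a|\le d+3$. This formula gives $|\partial^aS(\xi)|\le C|\xi|^{2-|a|}$ for $|\xi|\le1$. Integrating by parts $d+1$ times in $s$ gives $|\partial^aS(\xi)|\le C|\xi|^{-d-1}$ for $|\xi|\ge1$. Hence $S\in L^1$, and the first bound holds for all $\xi\ne0$.

In a smooth dyadic decomposition, the piece with $|\xi|\approx2^j$ contributes at most
$$C\,2^{j(d+2)}(1+2^j|x|)^{-d-3}.$$
The sum over $j\in\mathbb Z$ is at most $C|x|^{-d-2}$. The Fourier slice theorem identifies the projections.

(b) The function $L^{d+2}\mathcal Iq(Lx)$ has Fourier transform $L^2S(\xi/L)$. This satisfies the same homogeneous bounds and tends to $S_0(\xi)=-\frac12|\xi|^2c(\xi/|\xi|)$. By the dyadic estimate, $L^{d+2}\mathcal Iq(Lx)$ converges locally uniformly on $\{x\ne0\}$ to the restriction $\Omega$ of the inverse transform of $S_0$.

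Since $S_0$ is not a polynomial, $\Omega\not\equiv0$. The rotational average of $S_0$ is a polynomial, so $\Omega$ has zero spherical means. Therefore $\Omega>0$ on some closed ball. ∎

### A.4 Second derivatives of potentials

Let $d\ge3$. The coordinate $\theta_1$ then has a bounded density, whose value at $0$ we call $c_d$. For continuous $w(\theta,s)\ge0$, define
$$G_w(x,y)=\frac{c_d}{|x-y|}\int_{\theta\perp x-y}\theta\theta^{\mathsf T}w(\theta,\theta\cdot x)\,d\theta,\qquad G_w\nu(x)=\int_{y\ne x}G_w(x,y)\,d\nu(y).$$
This is the continuum form of the kernel in Vauthier (2026, Theorem 1.2). Bounding Riesz potentials through second-order conditions goes back to Balagué et al. (2013).

**Lemma A.4.** *Let $\nu$ be a probability measure and $V(x)=|x|^2/(2d)-\int\psi_\theta(\theta\cdot x)d\theta$, with $\psi_\theta$ convex and uniformly Lipschitz on $[-a,a]$. Suppose that, for almost every $\theta$, $\psi_\theta''=w(\theta,\cdot)\nu_\theta$ on $(-a,a)$, where $0\le w^-\le w\le w^+$ and $w^\pm$ are continuous.*

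*(a) $I/d-G_{w^+}\nu\le D^2V\le I/d-G_{w^-}\nu$ as distributions on $B(0,a)$.*

*(b) If $x\in B(0,a)$ is a local minimum of $V$, then $G_{w^-}\nu(x)\le I/d$. If also $\theta\mapsto w^-(\theta,\theta\cdot x)$ is not identically zero, then $\nu(\{x\})=0$.*

*Proof.* (a) For a test function $u\ge0$, the pairing of $I/d-D^2V$ with $u$ is
$$\iint\theta\theta^{\mathsf T}u_\theta(\theta\cdot y)\,w(\theta,\theta\cdot y)\,d\theta\,d\nu(y).$$
Bound $w$ by $w^\pm$. Approximating hyperplanes by thin slabs and using Fubini, the resulting $\theta$-integral equals $\int u(x)G_{w^\pm}(x,y)dx$.

(b) For a unit vector $e$ and small $t>0$, the inequality $V(x+te)+V(x-te)\ge2V(x)$ gives
$$\iint t^{-2}\big(t|\theta\cdot e|-|\theta\cdot(y-x)|\big)_+\,w^-(\theta,\theta\cdot y)\,d\theta\,d\nu(y)\le\frac1d .$$
As $t\to0$, the inner integral tends to $e^{\mathsf T}G_{w^-}(x,y)e$ for $y\ne x$. Under the additional hypothesis, it tends to $+\infty$ for $y=x$. Apply Fatou's lemma. ∎

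## B Proofs

### B.1 Proof of Theorem 3.1

**(a)** Put $g_N(x)=\int\bar\gamma^{\mu_N}_\theta(\theta\cdot x)^2d\theta$, so that $|x|^2\le2d^2(|v_{\mu_N}(x)|^2+g_N(x))$. Choose a convex increasing superlinear $\Phi$ with $\int\Phi(|y|^2)d\rho<\infty$. By Jensen's inequality, $\int\Phi(g_N)d\mu_N\le\int\Phi(|y|^2)d\rho$. Thus $|x|^2$ is uniformly integrable under the $\mu_N$, which gives relative compactness.

If $\mu_N\to\mu$ in $\mathrm W_2$ and $\xi\in C_c(\mathbb R^d,\mathbb R^d)$, then
$$\int v_{\mu_N}\cdot\xi\,d\mu_N=\iint(\theta\cdot x-t)\,\theta\cdot\xi(x)\,d\pi^{\mu_N}_\theta(x,t)\,d\theta\longrightarrow\int v_\mu\cdot\xi\,d\mu .$$
Here we used Lemma A.1, the fact that $t$ has the fixed law $\rho_\theta$, and dominated convergence in $\theta$. The left side tends to zero, so $\|v_\mu\|=0$.

**(b), necessity.** Let $\mu_N=\mu_{X^N}\to\mu$ be asymptotically critical. By (a), the convergence holds in $\mathrm W_2$ and $\mu$ is barycentric critical.

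For almost every $\theta$, the values of $\bar\gamma^{\mu_N}_\theta$ are the averages of $Q_{\rho_\theta}$ over the intervals $[\frac{i-1}N,\frac iN]$. These step functions converge to $Q_{\rho_\theta}$ in $L^2(0,1)$. By Lemma A.1, the law of $(x,\bar\gamma^{\mu_N}_\theta(\theta\cdot x))$ under $\mu_N$ therefore converges to $\pi^\mu_\theta$.

For distinct particles $x,x'$, set $e=(x-x')/|x-x'|$ and $\delta_\theta=|\bar\gamma^{\mu_N}_\theta(\theta\cdot x)-\bar\gamma^{\mu_N}_\theta(\theta\cdot x')|$. Since $\bar\gamma^{\mu_N}_\theta$ is nondecreasing,
$$\int|\theta\cdot e|\,\delta_\theta\,d\theta=\frac{|x-x'|}d-e\cdot\big(v_{\mu_N}(x)-v_{\mu_N}(x')\big).$$
Let $x_0$ be an atom of $\mu$ and $\tau,\eta>0$. Use this identity where $|\theta\cdot e|\ge\eta$, and the Cauchy–Schwarz inequality elsewhere:
$$\iint_{B(x_0,\tau)^2}\int\delta_\theta\,d\theta\,d\mu_N\,d\mu_N\le\frac{2\tau/d+2\|v_{\mu_N}\|}\eta+C\Big(\int\mathbf 1_{|\theta_1|<\eta}\,d\theta\Big)^{1/2}.$$
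By lower semicontinuity and Fatou's lemma, the lower limit of the left side is at least
$$\iiint\mathbf 1_{x=x'=x_0}|t-t'|\,d\pi^\mu_\theta\,d\pi^\mu_\theta\,d\theta.$$
Letting $\tau\to0$ and then $\eta\to0$ shows that this integral vanishes. So, for almost every $\theta$, no atom of $\mu$ is split by $\pi^\mu_\theta$. By Lemma A.1, $\gamma^\mu_\theta$ is induced by a map.

**(b), sufficiency.** Let $T_\theta$ be the maps, and let $\nu_j\to\mu$ in $\mathrm W_2$. Take $Z_j\sim\nu_j$ converging in $L^2$ to $Z\sim\mu$. Given $(Z_j,Z)$, draw $Y_j$ from $\gamma^{\nu_j}_\theta(\cdot\,|\,\theta\cdot Z_j)$.

The pair $(\theta\cdot Z,Y_j)$ couples $\mu_\theta$ and $\rho_\theta$ with asymptotically optimal cost, so its law tends to $\gamma^\mu_\theta$. For bounded continuous $u$ it follows that
$$\mathbb E|Y_j-u(\theta\cdot Z)|^2\to\|T_\theta-u\|^2_{L^2(\mu_\theta)}.$$
Approximating $T_\theta$ by such $u$ gives $Y_j\to T_\theta(\theta\cdot Z)$ in $L^2$. Conditioning on $(Z_j,Z)$ gives the same limit for $\bar\gamma^{\nu_j}_\theta(\theta\cdot Z_j)$. Integrating in $\theta$ by dominated convergence, we obtain $\|v_{\nu_j}\|\to\|v_\mu\|=0$.

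In particular, any clouds of $N$ distinct points converging to $\mu$ in $\mathrm W_2$ are asymptotically critical. Applying (2) in both directions also gives
$$|\mathcal F(\nu)-\mathcal F(\mu)|\le\|v_\nu\|\,\mathrm W_2(\nu,\mu)+\tfrac1{2d}\mathrm W_2^2(\nu,\mu)=o(\mathrm W_2(\nu,\mu)).$$

**(c)** By Lemma A.1, almost every projection of an atomless measure is atomless. If $\mu$ is atomless, its plans are thus induced by maps. If $\mu$ has an atom, no map sends $\mu_\theta$ to an atomless $\rho_\theta$. ∎

### B.2 Proof of Proposition 4.3

Fix a multiple $M$ of $4$ with $M\ge\ell+4$. For an even real $P\in C_c^\infty(\mathbb R^d)$, define
$$\varphi_P(\theta,s)=\kappa\int|\lambda|^{d-1}\hat P(\lambda\theta)e^{-i\lambda s}\,d\lambda,\qquad h_P=\partial_s\varphi_P .$$
The function $\varphi_P$ is smooth and even in each variable, and $P(x)=\int\varphi_P(\theta,\theta\cdot x)d\theta$. If the moments of $P$ of order less than $M$ vanish, integration by parts in $\lambda$ shows that $\varphi_P$ and all its derivatives are $O(\langle s\rangle^{-\ell})$.

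For an even measure $\nu$, put
$$\mathcal B(\nu,P)=\mathcal I\big[\partial_s(\nu_\theta h_P)\big]$$
whenever the bracket belongs to $\mathcal Q$. This bilinear expression is the first-order change of $\nu$ when its slices are moved by $s\mapsto s-\varepsilon h_P(\theta,s)$.

**Step 1: a potential supported on a thin cross.** Let $v=(1,\dots,1)$. We construct an even $P_1=\partial_v^MP'$, supported in a compact symmetric neighborhood $W$ of $0$, such that
$$\Psi(x):=-\sum_{j=1}^d\int_{\{\xi_j=0\}}|\xi|^{d+2}\hat P_1(\xi)e^{-i\xi\cdot x}\,d\xi>0\quad\text{on }W.\tag{4}$$

Choose $\eta>0$ with $(1+2\eta)^2\frac{d-2}{d-1}<1$, and put $m=d+2+M$. Let $k$ be the inverse Fourier transform of $\langle\lambda\rangle^{-m}$, multiplied by an even smooth cutoff supported in $[-\eta,\eta]$ and equal to $1$ at $0$. Then $|\hat k|\le C\langle\lambda\rangle^{-m}$, and $|\lambda|^m\hat k(\lambda)\to1$ at infinity.

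Let $b$ on $\mathbb R$ and $\omega$ on $\mathbb R^{d-1}$ be smooth radial probability densities, each positive exactly on the open unit ball. Write $b_\delta=\delta^{-1}b(\cdot/\delta)$, and $x_{-l}$ for $x$ without its $l$-th coordinate. Define
$$U(x)=-\sum_{l=1}^d(k*b_\delta)(x_l)\,\omega(x_{-l}),\qquad P'=U-\prod_{l=1}^d(I-\mathcal A_l)U,$$
where the commuting operators $\mathcal A_l$ are given by $\mathcal A_lu(x)=b_{\delta/2}(x_l)\int u\,dx_l$.

Then $\hat P'=\hat U$ on each hyperplane $\{\xi_j=0\}$. After expanding the product, every remaining term of $P'$ contains some $\mathcal A_l$. For small $\delta$, $P'$ is therefore supported in
$$W=\{x:\ |x|\le1+2\eta,\ \min_l|x_l|\le\delta/2\}.$$

The $l$-th term of $U$ contributes the following to the $j$-th term of $\Psi$:
$$\int_{\{\xi_j=0\}}\Big[|\xi|^{d+2}(\xi\cdot v)^M\hat k(\xi_l)\Big]\,\hat b(\delta\xi_l)\,\hat\omega(\xi_{-l})\,e^{-i\xi\cdot x}\,d\xi .$$
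For $j=l$ this is $O(1)$. For $j\ne l$, substitute $\xi_l=\lambda/\delta$. The bracket is bounded by $C\langle\xi_{-l}\rangle^m$ and tends to $1$ as $\delta\to0$ when $\lambda\neq0$. Thus, uniformly in $x$,
$$\delta\Psi(x)=(2\pi)^{d-1}\sum_{j\ne l}b(x_l/\delta)\int\omega(x_{-l})\,dx_j+o(1).$$

All terms of this sum are nonnegative. Given $x\in W$, choose $l$ with $|x_l|\le\delta/2$, and then $j\ne l$ maximizing $|x_j|$. We have $\sum_{i\ne j,l}x_i^2\le(1+2\eta)^2\frac{d-2}{d-1}<1$, so this term has a positive lower bound independent of $x$ and $\delta$. Fixing a small $\delta$ gives (4).

**Step 2: distant bumps.** Let $\nu^R$ be the sum of the translates by $\pm Re_j$, $1\le j\le d$, of a smooth radial compactly supported probability density. Call $p$ the one-dimensional marginal of that density. By (3), the bump at $\pm Re_j$ contributes $\kappa\int J(\theta,\pm R\theta_j,x)d\theta$ to $\mathcal B(\nu^R,P_1)(x)$, where
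$$J(\theta,t,x)=\int|\lambda|^{d-1}\big[\partial_s\big(p(\cdot-t)h_{P_1}(\theta,\cdot)\big)\big]^{\wedge}(\lambda)\,e^{-i\l\theta\cdot x}\,d\lambda .$$
Here and below the exponent is the same $-i\lambda\theta\cdot x$ as in (3). The function $J$ is continuous and $O(\langle t\rangle^{-2})$. Since $\int p=1$,
$$\int J(\theta,t,x)\,dt=-2\pi\kappa\int|\lambda|^{2d}\hat P_1(\lambda\theta)e^{-i\lambda\theta\cdot x}\,d\lambda .$$
Substitute $t=\pm R\theta_j$, use dominated convergence, and recognize polar coordinates on $e_j^\perp$. This shows that $R\,\mathcal B(\nu^R,P_1)$ converges uniformly on $W$ to a positive multiple of $\Psi$.

For large $R$ we thus obtain an even smooth compactly supported measure $\nu^{\rm b}\ge0$, with support disjoint from $W$, such that $\mathcal B(\nu^{\rm b},P_1)>0$ on $W$.

We may also assume that
$$c(\theta)=-2\int s\,h_{P_1}(\theta,s)\,d\nu^{\rm b}_\theta(s)$$
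is not identically zero. If it is, pick $(\theta,s)$ with $s\,h_{P_1}(\theta,s)\ne0$, and add narrow bumps of small mass at $\pm y$, where $y\notin W$ and $\theta\cdot y=s$.

Since $h_{P_1}$ has the factor $(\theta\cdot v)^M$, the function $c$ vanishes to order $M$ on $v^\perp$. Being nonzero, it is not a quadratic form. Scale $\nu^{\rm b}$ to have mass less than $\alpha/2$. Lemma A.3(b) gives a closed ball $D\not\ni0$ such that, for large $L$,
$$\mathcal B(\nu^{\rm b},P_1)\ge c_0L^{-d-2}\quad\text{on }\pm LD.\tag{5}$$

**Step 3: the planar part.** Let $H$ be a two-dimensional subspace containing $v$ and the center of $D$. Let $r=r(\theta)$ be the length of the projection of $\theta$ onto $H$. Choose an even probability measure $\nu$ with a smooth density on $H$, supported in $D\cup(-D)$, and let $\nu^L$ be its dilation by $L\ge1$.

For $r>0$, $\nu_\theta(s)$ is a smooth function of $s$ and of the projection of $\theta$, jointly homogeneous of degree $-1$. Hence
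$$|\partial^a_{\theta,s}\nu^L_\theta(s)|\le C_aL^{-1}r^{-1-|a|}\,\mathbf 1_{|s|\le CLr}.\tag{6}$$
Since $v\in H$, the factor $(\theta\cdot v)^M$ gives
$$|\partial^ah_{P_1}|\le Cr^{M-|a|}\langle s\rangle^{-\ell}\qquad(|a|\le M).$$
As $M\ge\ell+4$, the product $\nu^L_\theta h_{P_1}$ extends by zero across $\{r=0\}$ to a $C^{\ell+2}$ function, with derivatives $O(L^{-1}\langle s\rangle^{-\ell})$. By Lemma A.3(a),
$$|\mathcal B(\nu^L,P_1)(x)|\le CL^{-1}\langle x\rangle^{-d-2}.$$
Compare this with (5). For a large $L$, now fixed, the symmetric open set
$$O=\{\mathcal B(\nu^{\rm b}+\nu^L,P_1)>0\}\setminus\operatorname{spt}\nu^{\rm b}$$
contains the disjoint compact sets $W$, $LD$ and $-LD$.

**Step 4: a barrier and transversal convexity.** Choose a symmetric open set $W'\supset W$ and concentric open balls $A'\Subset A$ containing $LD$, with the same center as $LD$. We take them so that $W'$, $A$ and $-A$ have disjoint compact closures in $O$. Set $K=\mathbb R^d\setminus W'$.

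Take even smooth $\chi_0,\chi_1\ge0$ with disjoint compact supports in $O$, with $\chi_0=1$ on $\overline{W'}$ and $\chi_1=1$ on $\pm A$. Put
$$P_0=\chi_0+\chi_1\operatorname{dist}(\cdot,H)^2,\qquad P_2(x)=P_0(x)+\sum_{i=1}^{2M+d+1}c_iP_0(x/t_i).$$
Here the $t_i>0$ are distinct and so small that $t_i\operatorname{spt}P_0\subset W'$. The $c_i$ solve the Vandermonde system
$$1+\sum_ic_it_i^{\,j}=0\qquad(-M\le j\le M+d).$$

Then $P_2=P_0$ on $K$. The equations with $j\ge d$ cancel the moments of $P_2$ up to order $M$. Since $\varphi_{P_0(\cdot/t)}(\theta,s)=\varphi_{P_0}(\theta,s/t)$, those with $j<0$ make $h_{P_2}$ vanish to order $M$ at $s=0$. On the support in (6) we therefore have $|\partial^ah_{P_2}|\le Cr^{M-|a|}$. Thus $\nu^L_\theta h_{P_2}$ is also $C^{\ell+2}$.

Let $\zeta:\mathbb R^d\to[0,1]$ be even and smooth, zero on $\operatorname{spt}\chi_0\cup\operatorname{spt}\chi_1$ and equal to $1$ outside a compact set $Y\subset O$. For $\tau>0$, set
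$$P=P_1+\tau P_2,\qquad\bar\mu=\nu^L+\nu^{\rm b}+\tau\zeta\langle x\rangle^{-d-1}dx .$$
By bilinearity, we can fix $\tau$ so small that $\mathcal B(\bar\mu,P)>0$ on $Y$ and $\bar\mu$ has mass less than $1+\alpha$. The last term of $\bar\mu$ differs from a multiple of $\langle x\rangle^{-d-1}$ by a $C_c^\infty$ function, so its projections have bounded derivatives. Consequently, $\bar\mu_\theta h_P$ and its derivatives up to order $\ell+2$ are $O(\langle s\rangle^{-\ell})$.

**Step 5: the exact target.** For small $t$, the map $s\mapsto s-th_P(\theta,s)$ has derivative at least $\frac12$. Its inverse $S_t$ differs from the identity by $O(t)$, together with all derivatives. For $\theta\notin H^\perp$, the image of $\bar\mu_\theta$ under this map has distribution function $F_{\bar\mu_\theta}\circ S_t$. Differentiating in $t$ shows that the image at $t=\varepsilon$ is $\bar\mu_\theta+q_\varepsilon$, where
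$$q_\varepsilon=\int_0^\varepsilon\partial_s\Big[\frac{\bar\mu_\theta h_P}{1-t\,\partial_sh_P}\circ S_t\Big]dt .$$
By Step 4, $q_\varepsilon\in\mathcal Q$ and $\|q_\varepsilon-\varepsilon\partial_s(\bar\mu_\theta h_P)\|_{\mathcal Q}=O(\varepsilon^2)$.

Lemma A.3(a) shows that, for small $\varepsilon>0$, we have $\mathcal Iq_\varepsilon>0$ on $Y$ and
$$|\mathcal Iq_\varepsilon|\le C\varepsilon\langle x\rangle^{-d-2}<\tau\langle x\rangle^{-d-1}\quad\text{on }\mathbb R^d .$$
Hence $\bar\rho=\bar\mu+\mathcal Iq_\varepsilon\,dx$ is the sum of $\nu^L$ and a positive continuous density. It has the same mass as $\bar\mu$.

Normalize $\bar\mu$ and $\bar\rho$ to obtain $\mu^\circ$ and $\rho^\circ$, and put $\varphi=\varepsilon\varphi_P$. Properties (i) and (ii) follow. Finally, $V^\circ=\varepsilon P$ equals $\varepsilon\tau P_0$ on $K$, which gives (iii) with $\beta=\varepsilon\tau$. ∎

### B.3 Proof of Proposition 4.4

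**Step 1: an upper bound.** Let $\tilde\mu^n$ and $\tilde\rho^n$ be the normalizations of $\chi(\cdot/n)\mu^\circ$ and $\chi(\cdot/n)\rho^\circ$. Since $\int(g-f)=0$, the normalizing constants differ by $O(n^{-2})$. So there are $s_0$ and $C$, independent of large $n$, such that on $\{|x|\ge s_0\}$:

- the densities satisfy $|\tilde\rho^n-\tilde\mu^n|\le C\tilde\mu^n/|x|$;
- $|x|^{d+1/2}\tilde\mu^n(x)$ is radially nonincreasing.

Let $m(s)$ and $m_*(s)$ be the masses of $\{\theta\cdot x>s\}$ under $\tilde\mu^n$ and $\tilde\rho^n$. For $s\ge s_0$ and $t\ge1$,
$$|m_*(s)-m(s)|\le Cm(s)/s,\qquad m(ts)\le t^{-1/2}m(s).$$
Hence $m(s+4C)\le m_*(s)\le m(s-4C)$ for $s\ge s_1$, with $s_1$ independent of $n$ and $\theta$. Using $-\theta$ gives the same for $s\le-s_1$. By monotonicity, it holds for all $s$ with $4C+2s_1$ in place of $4C$.

Thus $Q_{\tilde\mu^n_\theta}-Q_{\tilde\rho^n_\theta}$ is uniformly bounded. Also $\tilde\mu^n\in\mathcal P_2(K)$ and $\mathrm W_2(\rho^n,\tilde\rho^n)\le2/n$. By bounded convergence,
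$$\limsup_n\tfrac12\mathrm{SW}_2^2(\mu^n,\rho^n)\le e^\circ:=\tfrac12\iint|Q_{\mu^\circ_\theta}-Q_{\rho^\circ_\theta}|^2\,dp\,d\theta<\infty .\tag{7}$$

**Step 2: a lower bound.** The function $s\mapsto\frac12(s-t)^2-\varphi(\theta,s)$ has derivative $T_\theta(s)-t$ and second derivative at least $\frac12$. Its minimum $\varphi^c(\theta,t)$ is bounded and continuous, and
$$\tfrac12(s-t)^2\ge\varphi(\theta,s)+\varphi^c(\theta,t)+\tfrac14|s-T_\theta^{-1}(t)|^2,$$
with equality when $t=T_\theta(s)$. The equality case and $\int V^\circ d\mu^\circ=0$ give $e^\circ=\iint\varphi^c\,d\rho^\circ_\theta\,d\theta$.

Since $V^\circ\ge0$ on $K$ and $\rho^n\to\rho^\circ$ weakly, inserting the quantiles of $\mu^n_\theta$ and $\rho^n_\theta$ yields
$$\tfrac12\mathrm{SW}_2^2(\mu^n,\rho^n)\ge e^\circ+o(1)+\tfrac14\iint|Q_{\mu^n_\theta}-T_\theta^{-1}\circ Q_{\rho^n_\theta}|^2\,dp\,d\theta .$$
By (7), $Q_{\mu^n_\theta}(p)\to Q_{\mu^\circ_\theta}(p)$ in measure in $(\theta,p)$. Every subsequence therefore has a further subsequence along which $\widehat{\mu^n}\to\widehat{\mu^\circ}$ almost everywhere. Testing against Schwartz functions gives $\mu^n\to\mu^\circ$ weakly.

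**Step 3: the slice maps.** Fix $a>0$ and consider $|s|\le a$. Every open half-space has positive $\mu^\circ$-mass. By weak convergence and compactness of the sphere, there is $c>0$ such that, for large $n$, the intervals
$$I_n(\theta,s)=[F_{\mu^n_\theta}(s-),F_{\mu^n_\theta}(s)]$$
lie in $[c,1-c]$. By tightness, $Q_{\rho^n_\theta}$ is uniformly bounded on $[c,1-c]$.

For $\theta\notin H^\perp$, the measures $\mu^\circ_\theta$ and $\rho^\circ_\theta$ have positive densities, jointly continuous in $(\theta,s)$. If $(\theta_n,s_n)\to(\theta,s)$ with $\theta\notin H^\perp$ and $p_n\in I_n(\theta_n,s_n)$, weak convergence therefore gives
$$Q_{\rho^n_{\theta_n}}(p_n)\longrightarrow Q_{\rho^\circ_\theta}(F_{\mu^\circ_\theta}(s))=T_\theta(s).\tag{8}$$
Dominated convergence in the definition of $V^n$ completes the proof. ∎

### B.4 Proof of Proposition 4.5

We work in $A$; the argument in $-A$ is the same. Fix $a$ with $\bar A\subset B(0,a)$.

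**Step 1: comparing the kernels.** By the chain rule, the functions $\psi_\theta$ defining $V^n$ satisfy $\psi_\theta''=w_n(\theta,\cdot)\mu^n_\theta$ on $(-a,a)$. Here $w_n(\theta,s)$ is the mean of $1/(\rho^n_\theta\circ Q_{\rho^n_\theta})$ over $I_n(\theta,s)$, or its value if that interval is a point. For $V^\circ$ the same formula holds with $\mu^\circ$ and $w^\circ=1/(\rho^\circ_\theta\circ T_\theta)$.

Since $g>0$, the densities $\rho^n_\theta$ are bounded below on bounded intervals, uniformly in $\theta$ and large $n$. By Proposition 4.3(i), they converge to $\rho^\circ_\theta$ locally uniformly on $\{\theta\notin H^\perp\}\times\mathbb R$. With Step 3 of Appendix B.3, this shows that $w_n,w^\circ\le\Lambda$ for some $\Lambda$. It also shows that $w_n\to w^\circ$ locally uniformly off $H^\perp$, where $w^\circ$ is continuous and positive.

For small $\eta>0$, let $\zeta(\theta)\in[0,1]$ be continuous, zero where $r(\theta)\le\eta$ and one where $r(\theta)\ge2\eta$. Define the continuous functions
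$$w^-=\zeta(w^\circ-\eta)_+,\qquad w^+=\zeta(w^\circ+\eta)+(1-\zeta)\Lambda,$$
and write $G^\pm=G_{w^\pm}$. For large $n$, both $w_n$ and $w^\circ$ lie between $w^-$ and $w^+$.

Since $\dim H=2$, each hyperplane $(x-y)^\perp$ contains a unit vector $e\in H$, and $r(\theta)\ge|\theta\cdot e|$. In every great sphere, $\{r\le2\eta\}$ thus has measure $O(\eta)$, while $\{r\ge\frac12\}$ has measure bounded below. Write $\operatorname{tr}_H$ for the trace over $H$. For $x\in\bar A$ we obtain
$$|G^\pm|\le\frac C{|x-y|},\qquad|G^+-G^-|\le\frac{C\eta}{|x-y|},\qquad\operatorname{tr}_HG^-\ge\frac c{|x-y|}.\tag{9}$$
Here and below, $c,C>0$ are independent of $\eta$ and $n$, and $n$ is large depending on $\eta$.

We have $\mu^\circ(B(x,t))\le Ct^2$, so $\int_{B(x,t)}|x-y|^{-1}d\mu^\circ(y)\le Ct$, and $G^\pm\mu^\circ$ are continuous. Lemma A.4(a) and (9) give, everywhere on $A$,
$$|I/d-G^\pm\mu^\circ-2\beta\Pi|\le C\eta,\tag{10}$$
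where $\Pi$ is the orthogonal projection onto $H^\perp$.

**Step 2: no concentration on the support.** Split $G^\pm$ into near and far parts, using a continuous cutoff in $|x-y|$ that passes from $0$ at $\eta$ to $1$ at $2\eta$. The far parts are bounded and jointly continuous. Their integrals against $\mu^n$ thus converge to those against $\mu^\circ$, uniformly in $x\in\bar A$. The near parts for $\mu^\circ$ are $O(\eta)$. Since $\operatorname{tr}_H\Pi=0$, (10) shows that the far part of $\operatorname{tr}_HG^-\mu^n$ is at least $2/d-C\eta$ on $A$.

Every $x\in A\cap\operatorname{spt}\mu^n$ is a local minimum of $V^n$, by Lemma A.2(c). Lemma A.4(b) gives $\mu^n(\{x\})=0$ and $\operatorname{tr}_HG^-\mu^n(x)\le2/d$. Subtracting the far part and using (9),
$$\int_{B(x,\eta)}\frac{d\mu^n(y)}{|x-y|}\le C\eta\qquad(x\in A\cap\operatorname{spt}\mu^n).\tag{11}$$

**Step 3: no concentration off the support.** We use the classical nearest-point argument of potential theory. Let $x\in A'$ be such that $B(x,\eta/2)$ meets $\operatorname{spt}\mu^n$, and let $x'$ be a nearest point of the support. For small $\eta$ we have $x'\in A$. Moreover, $|x'-y|\le2|x-y|$ for every $y$ in the support. So (11) gives
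$$\int_{B(x,\eta/2)}\frac{d\mu^n(y)}{|x-y|}\le C\eta\qquad\text{for all }x\in A'.$$
Repeat the splitting with a cutoff between $\eta/4$ and $\eta/2$. It gives $|G^+\mu^n-G^+\mu^\circ|\le C\eta$ on $A'$. Fix $\eta$ small enough. By Lemma A.4(a) and (10), for large $n$,
$$2\beta\Pi-\beta I\le D^2V^n\le I/d\qquad\text{on }A'.$$

**Step 4: the graph.** The function $V^n$ is therefore $C^{1,1}$ on the convex set $A'$, and its gradient vanishes on $A'\cap\operatorname{spt}\mu^n$. For two points $x,x'$ of that set,
$$0=(\nabla V^n(x)-\nabla V^n(x'))\cdot(x-x')\ge2\beta|\Pi(x-x')|^2-\beta|x-x'|^2 .$$
Hence $|\Pi(x-x')|\le|(I-\Pi)(x-x')|$, and the set is a $1$-Lipschitz graph over a subset of $H$. The projections of $A'$ and $-A'$ onto $H$ are at positive distance. The two graphs thus form a single Lipschitz graph, which extends componentwise over a disc. ∎

### B.5 Proof of Theorem 4.1

Choose $y_0\in\operatorname{spt}\mu^\circ$. By Propositions 4.3–4.5, we can fix a large $n$ and set $\rho=\rho^n$, $\mu=\mu^n$, so that:

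- $\mu(A'\cup(-A'))>1-\alpha$;
- the support of $\mu$ in these balls lies on a Lipschitz surface $\Gamma$;
- $2c_1:=\min_{\partial K}V_\mu-V_\mu(y_0)>0$.

The target has the required regularity, and (a) holds.

By Lemma A.2(c), $\operatorname{spt}\mu$ is a compact subset of the interior of $K$. Every measure sufficiently $\mathrm W_\infty$-close to $\mu$ is thus supported in $K$. Since $\mu$ is the unique minimizer there, it is a strict $\mathrm W_\infty$ local minimizer.

For (c), define the compact set
$$\Sigma_N=\Big\{X\in K^N:\ E_N(X)\le\min_{K^N}E_N+N^{-2}\Big\}.$$
Empirical measures on $\operatorname{spt}\mu$ approximate $\mu$ in $\mathrm W_2$, so $\min_{K^N}E_N\to\mathcal F(\mu)$. By Lemma A.2(c), $\mu_{X^N}\to\mu$ weakly for any $X^N\in\Sigma_N$.

Suppose that, for infinitely many $N$, some $X\in\Sigma_N$ has a particle $X_i\in\partial K$. Move that particle to $y_0$, obtaining $X'\in K^N$. The measures $\mu_{X'}$ also converge to $\mu$. By Lemma A.2(a) and (b), for large $N$,
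$$E_N(X)\ge E_N(X')+\frac{V_{\mu_{X'}}(X_i)-V_{\mu_{X'}}(y_0)}N\ge\min_{K^N}E_N+\frac{c_1}N .$$
This contradicts $X\in\Sigma_N$. So $\Sigma_N$ lies in the interior of $K^N$ for large $N$. Every minimizer on $K^N$ is then an unconstrained local minimizer, and $\Sigma_N$ is a neighborhood of it.

Consider a gradient step from $X\in\Sigma_N\setminus\Delta_N$. By (1), the whole segment traversed avoids $\Delta_N$ and has energy at most $E_N(X)$. If it left $K^N$, it would contain a point of $\Sigma_N\cap\partial(K^N)$, which is empty. This proves (c).

Finally, (1) shows that the gradients tend to zero along each such trajectory. We can therefore choose asymptotically critical clouds $X^N\in\Sigma_N$. By Theorem 3.1(b) and (c), their limit $\mu$ is atomless and Lagrangian critical, which completes (b). ∎
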